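# James–Stein type shrinkage to an arbitrary closed convex set: concave losses and confidence balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuriki and Takemura constructed an estimator of the mean of $N_p(\mu,I_p)$ that shrinks the observation $x$ toward a closed convex set $K$ with piecewise smooth boundary, and proved it minimax under squared error. We show that, for $p\ge3$ and every closed convex $K$, the same estimator is at least as good as $x$ under every continuous, nonconstant, nondecreasing, concave function of the squared error.

We then consider its positive part, damped within distance 10 of $K$. The ball of radius $R$ centered at this estimator covers $\mu$ at least as often as the ball centered at $x$, for all $K$ and $\mu$, provided $R^2\le\max(156.25,\,3p/2)$. This includes all confidence levels up to 99% in every dimension. Both improvements are strict for some $\mu$ exactly when the lineality space of $K$ has codimension at least three.

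The coverage inequality can fail conditionally on the normal ray containing $x$. Its proof compares different rays by a monotonicity formula for the curvature measures of $K$.

## 1 Introduction

Suppose that $x\sim N_p(\mu,I_p)$ is observed, $p\ge3$, and that $\mu$ is believed to lie in or near a nonempty closed convex set $K\ne\mathbb R^p$. Write $x_K$ for the point of $K$ nearest to $x$. This belief can be exploited by the estimator

$$\hat\mu(x)=x_K+\Big(1-\frac{c(x)}{\|x-x_K\|^2}\Big)(x-x_K),\tag{1}$$

with $\hat\mu(x)=x$ on $K$. If $K$ is a point and $c=p-2$, this is the James–Stein estimator. For a polyhedron, Bock (1982) took $c=(m-2)_+$, where $m$ is the codimension of the smallest face containing $x_K$.

Kuriki and Takemura (1997) treated sets with piecewise smooth boundary. They took $c=\bar d-2$, where $\bar d$ is an average codimension computed from the curvature at $x_K$. Their Theorem 3.1 states that (1) is then minimax under squared error, and that it dominates $x$ under a rank condition on the curvature.

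That theorem concerns the mean of $\|\hat\mu-\mu\|^2$. In this paper we remove the smoothness assumption and obtain two conclusions about the distribution of the error.

1. The estimator (1), with the same $c$, is minimax under all continuous nondecreasing concave functions of the squared error simultaneously (Theorem 3.1).
2. With $l=\|x-x_K\|$, the modification
$$\hat\mu_\tau(x)=x_K+\Big(1-\frac{c(x)}{l\max(l,\tau)}\Big)_+(x-x_K)\tag{2}$$
has the same property. For $\tau\ge10$ it also satisfies
$$P_\mu(\|\hat\mu_\tau-\mu\|\le R)\ge P(\chi^2_p\le R^2)$$
for all $\mu$, whenever $R^2\le\max(25\tau^2/16,\,3p/2)$ (Theorem 3.2).

The threshold $\tau=10$ depends on neither $p$ nor $K$. Kuriki and Takemura's method of conditioning on the normal ray through $x$ is our starting point, but it cannot give such a threshold (Remark 3.3). The additional tool is a monotonicity formula (Theorem 2.1), which shows that the rays on which coverage is lost are outweighed by the others.

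Section 2 collects the geometry. Section 3 gives the two main theorems and an application to the restricted maximum likelihood estimator. Section 4 contains examples, and the longer proofs are in the appendices.

We close with related work. Fourdrinier, Strawderman and Wells (2006) study restrictions and vague information under spherical symmetry and quadratic loss. For shrinkage to a point under concave loss, Brandwein and Strawderman (1980) and Kubokawa, Marchand and Strawderman (2015) give constants that depend on the loss, and Ghosh, Mergel and Datta (2008) treat divergence losses. Hwang and Casella (1982, 1984) proved that recentering at a positive-part James–Stein estimator improves coverage for a range of constants depending on the radius. Casella and Hwang (1987) extended this to linear subspaces; see also their 2012 survey. We know of no earlier result on concave losses or on coverage for general convex targets.

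## 2 Geometry of normal rays

For $x\notin K$ put $l=\|x-x_K\|$ and $u=(x-x_K)/l$. Let $\Sigma$ be the set of points at distance one from $K$, with surface measure $dy$. Each $y\in\Sigma$ labels the normal ray $\{s+lu:l>0\}$, where $s=y_K$ and $u=y-s$. These rays partition $\mathbb R^p\setminus K$.

Let $A(x)$ be the derivative of the Lipschitz map $x\mapsto x-x_K$, which exists almost everywhere, and put

$$U=\{x\notin K:\operatorname{rank}A(x)\ge3\}.$$

Let $q(K)$ be the codimension of the lineality space $\{v:K+\mathbb Rv=K\}$.

Parts (a) and (b) of the next lemma are the standard nonsmooth form of Weyl's Jacobian; compare Zähle (1986). A proof is in Appendix A.

**Lemma 2.1** *For almost every $y\in\Sigma$ there are numbers $1\ge\lambda_1\ge\dots\ge\lambda_{p-1}\ge0$, measurable in $y$, for which (a) and (b) hold.*

*(a) Under $x=s+lu$ we have $dx=J(l)\,dl\,dy$, where*
$$J(l)=\prod_{i=1}^{p-1}(1-\lambda_i+l\lambda_i)=\sum_{j=0}^{p-1}e_jl^j.$$

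*(b) For every $l>0$, the matrix $A(s+lu)$ exists and is symmetric, with eigenvalues $1$ and*
$$\pi_i(l)=\frac{l\lambda_i}{1-\lambda_i+l\lambda_i},\qquad i=1,\dots,p-1.$$

*(c) The set $U$ has positive volume if and only if $q(K)\ge3$.*

Let $N$ be a sum of independent Bernoulli variables with success probabilities $\pi_i$. We write $P^*$ and $E^*$ for its law and expectation, so that $P^*(N=j)=e_jl^j/J(l)$. Define

$$d=\operatorname{tr}A=1+E^*N,\qquad c=E^*(N-1)_+=d-2+\prod_i(1-\pi_i).\tag{3}$$

Thus $p-d$ is the divergence of the projection, as used by Meyer and Woodroofe (2000). From now on, $c$ in (1) and (2) is given by (3).

**Remark 2.1** In the piecewise smooth case, let $m$ be the dimension of the normal cone at $x_K$, and let $H$ be the second fundamental form with respect to $x-x_K$. Almost everywhere, the eigenvalues of $A$ are $1$, repeated $m$ times, and those of $H(I+H)^{-1}$. Hence
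$$c=m-2+\operatorname{tr}H(I+H)^{-1}+1_{\{m=1\}}/|I+H|,$$
which is exactly the function $\bar d-2$ of Kuriki and Takemura.

On each ray we also put

$$\kappa_i=\frac{\pi_i}{l},\qquad \gamma=\sum_{i\ge2}\kappa_i,\qquad J_2(l)=\sum_{j\ge2}e_jl^j,\qquad \omega=\frac{J_2}{J}=P^*(N\ge2).$$

If $\lambda_2=0$, then $\gamma=c=\omega=0$. Up to a null set, $U$ is the union of the rays with $\lambda_2>0$. On these rays $\kappa_1=1/(l+b)$, where $b=(1-\lambda_1)/\lambda_1\ge0$.

**Lemma 2.2** *On a ray with $\lambda_2>0$ the following hold.*

*(a) The function $\gamma$ is positive, decreasing and convex. Moreover $J'/J=\kappa_1+\gamma$ and $\gamma'\ge-\kappa_1\gamma$. In particular, $J$ is log-concave and $(l+b)\gamma$ is nondecreasing.*

*(b) The ratio $c/(l\gamma)$ is nondecreasing, with values in $(0,1]$.*

*(c) The functions $c$ and $cJ/l^2$ are nondecreasing, and*
$$lJ_2'/J_2\ge c,\qquad \omega\le\min(c,1)\le3\omega.$$

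**Proof.** Part (a) follows from $\kappa_i'=-\kappa_i^2$ and $\kappa_i\le\kappa_1$.

For (b), write $\prod_{i\ge2}(1-\lambda_i+l\lambda_i)=\sum_j\beta_jl^j$, where $\beta_j\ge0$. By (3),
$$c=l\gamma-(1-\pi_1)\Big\{1-\prod_{i\ge2}(1-\pi_i)\Big\},$$
and therefore
$$\frac c{l\gamma}=1-(1-\pi_1)\frac{\sum_{j\ge1}\beta_jl^j}{\sum_{j\ge1}j\beta_jl^j}.$$
The reciprocal of the last fraction is the mean of an exponential family with parameter $\log l$, so it is nondecreasing. Also $1-\pi_1$ is nonincreasing, and $c>0$. This proves (b).

For (c), each $\pi_i$ is nondecreasing, $cJ=\sum_{j\ge2}(j-1)e_jl^j$, and $lJ_2'/J_2=1+c/\omega$. Clearly $\omega\le\min(c,1)$. Given the position of the second success among the Bernoulli trials, the expected number of later successes is at most $E^*N\le c+1$. Hence $c\le\omega(c+2)$, which gives $\min(c,1)\le3\omega$. ∎

For fixed $\mu$, attach to each ray the quantities

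$$\eta=\langle u,\mu-s\rangle,\qquad D^2=\|\mu-s\|^2-\eta^2,\qquad f(l)=J(l)e^{-(l-\eta)^2/2}.$$

Then, for every real $t$,

$$\|s+tu-\mu\|^2=D^2+(t-\eta)^2,\qquad P_\mu(dx)=(2\pi)^{-p/2}e^{-D^2/2}f(l)\,dl\,dy.\tag{4}$$

The next result relates different rays to one another. Its proof is in Appendix B.

**Theorem 2.1** *For $\mu\in\mathbb R^p$ and $L\in\mathbb R$, put*
$$V_L(R)=\int_{\{x\notin K:\ \|x-\mu\|<R,\ \eta<L\}}\omega\,dx.$$
*Then $V_L(R)/R^{p-3}$ is nondecreasing in $R>0$.*

For a polyhedron, $\omega$ is almost everywhere the indicator of the region $m\ge3$, where Bock's estimator shrinks. The theorem then says that the volume of this region inside concentric balls grows at least like $R^{p-3}$.

## 3 Shrinkage to an arbitrary closed convex set

### 3.1 Concave losses

We consider estimators of the form

$$\delta(x)=x-g\,u,\qquad g=r\gamma,\tag{5}$$

with $\delta(x)=x$ on $K$. Here $r$ is measurable, $0\le r\le1$, and $r$ is nondecreasing in $l$ on each ray. The use of a monotone factor follows Baranchik (1970).

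By Lemma 2.2, the class (5) contains $\hat\mu$ and $\hat\mu_\tau$. On rays with $\lambda_2>0$ their factors are, respectively,

$$r=\frac c{l\gamma},\qquad r=\min\Big\{\frac l\gamma,\ \frac c{l\gamma}\cdot\frac l{\max(l,\tau)}\Big\}.$$

It also contains the estimator in Theorem 3.2 of Kuriki and Takemura, which uses $(d-2)_+$ in place of $c$. Its factor is $r=\{1-(1-\pi_1)/(l\gamma)\}_+$.

**Theorem 3.1** *Let $K\ne\mathbb R^p$ be any nonempty closed convex set. Let $\rho:[0,\infty)\to\mathbb R$ be continuous, nondecreasing, concave and nonconstant. Every estimator (5) satisfies*
$$E_\mu\rho(\|\delta-\mu\|^2)\le E_\mu\rho(\|x-\mu\|^2)\quad\text{for all }\mu,\tag{6}$$
*and is therefore minimax for this loss.*

*The estimators $\hat\mu$ and $\hat\mu_\tau$, $\tau\ge0$, dominate $x$ if and only if $q(K)\ge3$. If $q(K)\ge3$ and $\rho$ is strictly increasing, they satisfy (6) strictly at every $\mu$.*

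We first prove an inequality on a single ray.

**Lemma 3.1** *On a ray with $\lambda_2>0$, for every $\eta\in\mathbb R$ and $W\in(0,\infty]$,*
$$\int_0^\infty\big[\min\{(l-\eta)^2,W^2\}-\min\{(l-g-\eta)^2,W^2\}\big]f\,dl\ge0.\tag{7}$$
*The inequality is strict if $g(l)>0$ for some $l$ with $|l-\eta|<W$.*

**Proof.** For $0<\theta<1$ put $v_\theta(l)=l-\theta\gamma(l)-\eta$. This function is increasing and concave, and it tends to infinity. Differentiating $\min(v_\theta^2,W^2)$ in $\theta$ shows that the left side of (7) equals

$$2\int_0^1\int_{I_\theta}v_\theta\gamma f\,dl\,d\theta,\qquad I_\theta=\{l:r(l)>\theta,\ |v_\theta(l)|<W\}.\tag{8}$$

Fubini's theorem applies because $\gamma J$ and $\gamma^2J$ are bounded by multiples of the polynomials $\kappa_1J$ and $\kappa_1\kappa_2J$.

Fix $\theta$ and write $v=v_\theta$. The set $I_\theta$ is an interval; suppose its endpoints satisfy $\alpha<\beta$. We claim that the inner integral in (8) is positive. This is clear if $v\ge0$ on $I_\theta$.

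Otherwise $v(l_0)=0$ at an interior point $l_0$. Put $F(l)=\int_{l_0}^lv$. By Lemma 2.2(a),
$$\{\log(\gamma fe^F)\}'\ge\gamma-(l-\eta)+v=(1-\theta)\gamma>0.$$
Thus $\gamma fe^F$ is strictly increasing, and $v$ changes sign at $l_0$. It follows that
$$\int_\alpha^\beta v\gamma f\,dl>(\gamma f)(l_0)\int_\alpha^\beta ve^{-F}dl=(\gamma f)(l_0)\{e^{-F(\alpha+)}-e^{-F(\beta-)}\}.$$
If $W=\infty$, then $F(\beta-)=\infty$. If $W<\infty$, then $v(\beta)=W$ and $v(\alpha+)\ge-W$, and concavity gives
$$F(\beta)-F(\alpha+)\ge\tfrac12(\beta-\alpha)\{v(\alpha+)+v(\beta)\}\ge0.$$
The claim follows in both cases.

Under the last hypothesis of the lemma, $I_\theta$ has positive length for all small $\theta$. This gives strictness. ∎

**Proof of Theorem 3.1.** There is a nonzero measure $\nu$ on $(0,\infty]$ such that
$$\rho(z)=\rho(0)+\int\min(z,t)\,\nu(dt).$$
For the loss $\min(z,t)$, rays with $D^2\ge t$ contribute nothing to the risk difference. On the other rays, apply Lemma 3.1 with $W^2=t-D^2$. Integrating by (4), and then over $t$, proves (6). Since $x$ is minimax under these losses, so is $\delta$.

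For $\hat\mu$ and $\hat\mu_\tau$, we have $g>0$ exactly on $U$, up to a null set. If $q(K)\le2$, they equal $x$ almost everywhere.

If $q(K)\ge3$, the gain under $\min(z,t)$ is positive whenever $U\cap\{\|x-\mu\|^2<t\}$ has positive volume. At a density point $\mu$ of $U$, this holds for every $t>0$. At any $\mu$ it holds for all large $t$, and $\nu((t,\infty])>0$ for every finite $t$ when $\rho$ is strictly increasing. ∎

**Remark 3.1** For $\hat\mu$ we have $gJ=\sum_{j\ge2}(j-1)e_jl^{j-1}$, which vanishes at $l=0$. Integration by parts on each ray shows that the gain under squared error is
$$E_\mu\big[1_{\{x\notin K\}}\,l^{-2}\{2E^*(N-1)_+^2-c^2\}\big].$$
This is formula (17) of Kuriki and Takemura, now valid for every $K$.

### 3.2 Recentered confidence balls

The loss $1\{\|\delta-\mu\|>R\}$ is not concave in the squared error, so it needs a different argument.

**Theorem 3.2** *Let $K\ne\mathbb R^p$ be any nonempty closed convex set, and let $R,\tau>0$. Assume that either*

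*(i) $R\le5\tau/4$, or*

*(ii) $\tau\ge10$ and $R^2\le3p/2$.*

*Then*
$$P_\mu(\|\hat\mu_\tau-\mu\|\le R)\ge P(\chi_p^2\le R^2)\quad\text{for all }\mu.\tag{9}$$
*The inequality is strict whenever $U\cap\{\|x-\mu\|<R\}$ has positive volume. It is therefore strict for some $\mu$ if and only if $q(K)\ge3$.*

The proof is in Appendix C.

**Corollary 3.1** *Let $0<\alpha<1$, $P(\chi^2_p>R^2)=\alpha$, and $\tau\ge\max\{10,\sqrt{21\log(1/\alpha)}\}$. For every $p\ge3$ and every $K$ with $q(K)\ge3$, the ball of radius $R$ centered at $\hat\mu_\tau$ dominates the usual confidence ball in coverage. In particular, $\tau=10$ works for all $\alpha\ge0.01$.*

**Proof.** Put $t=\max(25\tau^2/16,\,3p/2)$. Chernoff's bound and $p\le2t/3$ give
$$P(\chi_p^2>t)\le(3/2)^{p/2}e^{-t/6}\le e^{-0.031t}\le e^{-\tau^2/21}\le\alpha.$$
Hence $R^2\le t$, and Theorem 3.2 applies. ∎

**Remark 3.2** The estimator $\hat\mu_0$ is the positive part of (1). It agrees with $\hat\mu_\tau$ unless both $l<\tau$ and $c<\tau^2$. Where they differ, their distance is at most $\sqrt c-c/\tau\le\tau/4$.

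We do not know whether the damping can be omitted under (ii), and the constants $10$ and $3/2$ are not optimized. Some restriction on $R$ is necessary: Brown and Hwang (1989) proved that no estimator dominates $x$ simultaneously under all nondecreasing functions of the error norm.

**Remark 3.3** For fixed $\tau$ and large $p$, (9) does not hold ray by ray. Take a ray from a face of codimension three, so that $J(l)=l^2$. Suppose it meets the ball in the segment $\tau\le l\le\tau+2w$. In the notation of Appendix C, its gain $Q_+$ is $O(w)$, while its loss $Q_-$ grows exponentially in $w$. Condition (ii) allows $w$ to be of order $\sqrt p$.

### 3.3 The mle restricted to a cone

Let $C\ne\{0\}$ be a closed convex cone, and let $K$ be its polar cone. The maximum likelihood estimator under $\mu\in C$ is $x_C=x-x_K$.

**Corollary 3.2** *Let $\delta$ be of the form (5), and let $\rho$ be as in Theorem 3.1. Under the loss $\rho(\|\cdot-\mu\|^2)$, the risk of $\delta(x)-x_K$ is at most that of $x_C$, for every $\mu$. For $\delta=\hat\mu$ or $\hat\mu_\tau$, the inequality is strict at every $\mu$ if $\dim C\ge3$ and $\rho$ is strictly increasing.*

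**Proof.** Here $\langle s,u\rangle=0$, so $\eta=\langle u,\mu\rangle$ and
$$\|tu-\mu\|^2=\|\mu\|^2-\eta^2+(t-\eta)^2.$$
The two estimators correspond to $t=l-g$ and $t=l$. Apply Lemma 3.1 as before, with $\|\mu\|^2-\eta^2$ replacing $D^2$ in the loss. Finally, $q(K)=\dim C$. ∎

## 4 Examples

### 4.1 Shrinkage to a ball

Let $K=\{\|x\|\le a\}$. Outside $K$ we have $l=\|x\|-a$ and $\pi_i=1-a/\|x\|$, so
$$c=p-2-(p-1)\frac a{\|x\|}+\Big(\frac a{\|x\|}\Big)^{p-1}.$$
Since $q(K)=p$, Theorem 3.1 and Corollary 3.1 give domination for every $a$.

### 4.2 Shrinkage to the nonnegative orthant

Let $K=[0,\infty)^p$. Suppose that $x$ has $m\ge1$ negative coordinates, with sum of squares $l^2$. Then $\hat\mu_{10}$ keeps the other coordinates and multiplies the negative ones by
$$\Big(1-\frac{(m-2)_+}{l\max(l,10)}\Big)_+.$$
This single rule dominates $x$ under all the losses of Theorem 3.1. It also improves the usual confidence ball at every level up to 99%, whether or not $\mu$ belongs to the orthant.

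## A Proof of Lemma 2.1

The distance to $K$ is convex. Off $K$ it has the locally Lipschitz gradient $u$. Thus $\Sigma$ is a convex $C^{1,1}$ hypersurface, and its normal $u(y)=y-y_K$ is 1-Lipschitz. For almost every $y$, the derivative of this normal is a symmetric operator on $u^\perp$ with eigenvalues $\lambda_i\in[0,1]$.

The map $(y,l)\mapsto y+(l-1)u(y)$ is a locally Lipschitz bijection onto $\mathbb R^p\setminus K$. Its inverse $x\mapsto(x_K+u,l)$ is also locally Lipschitz. Its derivative fixes the normal direction and multiplies the principal directions by $1-\lambda_i+l\lambda_i>0$. The area formula gives (a). Differentiating $x-x_K=lu(y)$ through the inverse gives (b).

For (c), write $K=K_0\times\mathbb R^{p-q}$, where $q=q(K)$ and $K_0\subset\mathbb R^q$ contains no line. Clearly $\operatorname{rank}A\le q$.

The recession cone of $K_0$ is pointed, so its polar has nonempty interior. For $v$ in that interior, $\langle v,\cdot\rangle$ attains its maximum over $K_0$ at some $s$, and $s+v$ projects to $s$. The Lipschitz map $x\mapsto x-x_{K_0}$ therefore has an image of positive volume in $\mathbb R^q$. By the area formula, its derivative has rank $q$ on a set of positive volume. The derivative vanishes almost everywhere on $K_0$, so (c) follows. ∎

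## B Proof of Theorem 2.1

The argument adapts the first-variation proof of monotonicity for stationary varifolds (Allard, 1972), using Newton tensors (Reilly, 1973).

Translate so that $\mu=0$. Let $\Phi$ and $\zeta$ be smooth nonincreasing functions with values in $[0,1]$, vanishing on $[1,\infty)$ and $[L,\infty)$ respectively. By monotone approximation of indicators, it suffices to prove that

$$R^{3-p}\int_\Sigma\int_0^\infty\zeta(\eta)\,\Phi\big(\|s+lu\|^2/R^2\big)J_2(l)\,dl\,dy\tag{10}$$

is nondecreasing in $R$.

### B.1 Reduction to smooth bodies

By Lemma 2.1(a), the images of the measures $e_j\,dy$ under $y\mapsto(s,u)$ are the coefficients of the local Steiner formula. Up to constants depending on $p$ and $j$, they are therefore the generalized curvature measures of $K$. On nonempty compact convex sets, these measures are weakly continuous with respect to the Hausdorff distance (Schneider, 1993, Theorem 4.2.1).

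For fixed $R$, (10) is a sum of integrals of continuous functions of $(s,u)$ against these measures. The functions vanish unless $D\le R$ and $-R\le\eta\le L$, so they have compact support. To compare two radii, we may thus intersect $K$ with a large ball and approximate the result by smooth convex bodies. Hence we may assume that $K$ is a compact body with smooth boundary.

### B.2 The smooth case

Put $n=p-1$. Let $S\ge0$ be the shape operator of $\partial K$, and let $\sigma_j$ be the elementary symmetric functions of its eigenvalues. Then $e_j\,dy=\sigma_j\,ds$. In this subsection we integrate over $\partial K$, and accordingly write $J_k=\sum_{j\ge k}\sigma_jl^j$.

The Newton tensors are defined by $P_0=I$ and $P_j=\sigma_jI-SP_{j-1}$. They are divergence free, commute with $S$, vanish for $j\ge n$, and satisfy
$$0\le P_j\le\sigma_jI,\qquad\operatorname{tr}P_j=(n-j)\sigma_j,\qquad\operatorname{tr}SP_j=(j+1)\sigma_{j+1}.$$
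Put $P=\sum_{j\ge2}l^jP_j$ and $z=l-\eta$. These relations give
$$(I+lS)P=l^2P_2+J_3I\le J_2I,$$
$$\operatorname{tr}P(I+\eta S)=(n-2)\sigma_2l^2+nJ_3-zJ_3'\ge(p-3)J_2-zJ_3'.$$

Let $v=s+\eta u$ be the tangential part of $s$, so that $\|v\|=D$. Let $\xi=\|s+lu\|^2=D^2+z^2$. On $\partial K$, for fixed $l$,
$$\nabla v=I+\eta S,\qquad\nabla\eta=-Sv,\qquad\nabla\xi=2(I+lS)v.$$

Write $\phi(\xi)=\Phi(\xi/R^2)$. The divergence theorem for the field $\zeta(\eta)\phi(\xi)Pv$ gives
$$0=\int_{\partial K}\big[\zeta\phi\operatorname{tr}P(I+\eta S)+2\zeta\phi'\langle v,(I+lS)Pv\rangle-\zeta'\phi\langle v,SPv\rangle\big]ds.$$
Since $\zeta'\le0$, $\phi'\le0$ and $SP\ge0$, it follows that
$$0\ge\int_{\partial K}\zeta\big[(p-3)\phi J_2-\phi zJ_3'+2\phi'D^2J_2\big]ds.$$

Now integrate over $l$. Since $J_3(0)=0$ and $0\le J_3\le J_2$,
$$-\int_0^\infty\phi zJ_3'\,dl=\int_0^\infty(\phi+2z^2\phi')J_3\,dl\ge\int_0^\infty2z^2\phi'J_2\,dl.$$
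Consequently
$$\int_{\partial K}\int_0^\infty\zeta\{(p-3)\phi+2\xi\phi'\}J_2\,dl\,ds\le0.$$
The derivative of (10) in $R$ is $-R^{2-p}$ times this integral, and so it is nonnegative. ∎

## C Proof of Theorem 3.2

### C.1 Gain and loss on a ray

For a point target, the comparison along rays goes back to Hwang and Casella (1984). Put
$$g(l)=\min\{l,\ c(l)/\max(l,\tau)\},\qquad T(l)=l-g(l).$$
On a ray with $D<R$, put $w=\sqrt{R^2-D^2}$ and $\eta_\pm=\eta\pm w$.

Let $\Sigma'$ be the set of rays with $D<R$, $\lambda_2>0$ and $\eta_+>0$. It has positive measure exactly when $U$ meets the ball in positive volume. No coverage is lost on the other rays. By (4), the left side of (9) minus the right side is therefore at least
$$(2\pi)^{-p/2}e^{-R^2/2}\int_{\Sigma'}\Gamma\,dy,$$
where
$$\Gamma=e^{w^2/2}\int_0^\infty\big(1_{\{|T(l)-\eta|\le w\}}-1_{\{|l-\eta|\le w\}}\big)f\,dl.$$

Fix a ray in $\Sigma'$. The function $T$ is continuous, satisfies $0\le T(l)<l$, and tends to infinity. Since $g\le\gamma$,
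$$(\log f)'(l)>\eta-T(l).\tag{11}$$

Let $l_+$ be the smallest solution of $T(l)=\eta_+$, and put
$$g_+=l_+-\eta_+=c(l_+)/\max(l_+,\tau).$$
By (11), $(\log f)'>-w$ on $(0,l_+]$. Hence
$$Q_+:=e^{w^2/2}\int_{\eta_+}^{l_+}f\,dl\ \ge\ J(\eta_+)\frac{1-e^{-wg_+}}w.\tag{12}$$
If $\eta_-\le0$, then $\Gamma\ge Q_+>0$.

If $\eta_->0$, let $l_-$ be the largest solution of $T(l)=\eta_-$ below $l_+$. Put
$$\Lambda=\max(l_-,\tau),\qquad g_-=l_--\eta_-=\frac{c(l_-)}\Lambda,\qquad h=\frac{\eta_+-l_-}{\Lambda}=\frac{2w-g_-}\Lambda.$$
Note that $0<g_-<l_-$. By (11) and log-concavity, $(\log f)'>w$ on $(0,l_-]$. Hence
$$Q_-:=e^{w^2/2}\int_{\eta_-}^{l_-}f\,dl\ \le\ J(l_-)e^{wg_--g_-^2/2}\min(g_-,1/w).\tag{13}$$
Since $T$ maps $[l_-,l_+]$ into $[\eta_-,\eta_+]$, we have $\Gamma\ge Q_+-Q_-$.

**Lemma C.1** *Suppose $\eta_->0$. If $h\le5/2$, then $\Gamma>0$. If $h\le12/5$ and $w\ge1$, then*
$$\Gamma\ge0.00475\,\min(wg_+,1)^2\,J(\eta_+)/w.\tag{14}$$

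**Proof.** Let $h_0$ be $5/2$ or $12/5$, with $h\le h_0$, and put $\vartheta=2\log(1+h_0)/h_0-1$. Then $\vartheta>0$ in the first case and $\vartheta>0.019$ in the second.

We reflect about the point $M=(l_-+\eta_+)/2=\eta+g_-/2$. Put $t_0=|\eta_+-l_-|/2$.

The mean of $\gamma$ over $[M-t_0,M+t_0]$ is at least $(1+\vartheta)g_-/2$. Indeed, if $h\le0$, then $\gamma\ge\gamma(l_-)\ge g_-$ on this interval. If $h>0$, then on this interval
$$\gamma(l)\ge\frac{c(l_-)}l\ge\frac{g_-\Lambda}{\Lambda+l-l_-},$$
and the last function has mean $g_-\log(1+h)/h$.

By convexity, the mean of $\gamma$ over $[M-t,M+t]$ is nondecreasing in $t$. Therefore, for $t_0\le t<M$,
$$\frac{f(M+t)}{f(M-t)}=\frac{M+t+b}{M-t+b}\exp\Big(\int_{M-t}^{M+t}\gamma\,dl-g_-t\Big)\ge\Big(1+\frac{2t}{l_-+b}\Big)e^{\vartheta g_-t}.\tag{15}$$

Since $(l+b)g=r\,(l+b)\gamma$ is nondecreasing,
$$T(l)\le l-g_-\frac{l_-+b}{l+b}\qquad(l\ge l_-).$$
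The right side is increasing and equals $\eta_-$ at $l_-$. Let $l_*$ be the point where it equals $\eta_+$. Then $M+t_0<l_*\le l_+$.

Put $g_*=l_*-\eta_+$, $t_1=l_*-M$ and $t_2=M-\eta_-$. The equation $g_*(l_*+b)=g_-(l_-+b)$ gives
$$t_2-t_1=g_--g_*=\frac{g_*(l_*-l_-)}{l_-+b}=\frac{t_1^2-t_0^2}{l_-+b}.\tag{16}$$
The function $f(M-t)$ is decreasing for $t\ge t_0$. By (15) and (16),
$$\int_{t_0}^{t_1}e^{-\vartheta g_-t}f(M+t)\,dt\ge\int_{t_0}^{t_1}f(M-t)\,dt+(t_2-t_1)f(M-t_1)\ge\int_{t_0}^{t_2}f(M-t)\,dt.$$
Cancelling the common part of $[l_-,l_+]$ and $[\eta_-,\eta_+]$, we obtain
$$e^{-w^2/2}\Gamma\ge\int_{t_0}^{t_1}(1-e^{-\vartheta g_-t})f(M+t)\,dt+\int_{l_*}^{l_+}f\,dl>0.\tag{17}$$

To prove (14), write $t=t_0+v$. We have $g_-t\ge wv$ for $t_0\le t\le t_1$. This is clear if $g_-\ge w$. Otherwise $t_0=w-g_-/2$ and $v\le g_*\le g_-$, so
$$g_-t-wv=(g_--v)(w-g_-)+g_-^2/2\ge0.$$

The bounds on $(\log f)'$ above give $f(M+t_0+v)\ge f(\eta_+)e^{-wv}$ as long as $M+t_0+v\le l_+$. By (16) and $g_*<l_-$,
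$$2w=(l_*-l_-)+(g_--g_*)\le2(l_*-l_-).$$
Thus $l_+-(M+t_0)\ge\min(g_+,w)\ge a/w$, where $a=\min(wg_+,1)$. Now (17) yields
$$\frac{w\Gamma}{J(\eta_+)}\ge\int_0^a(1-e^{-0.019t})e^{-t}dt\ge0.019\,a^2\int_0^1te^{-1.019t}dt\ge\frac{0.019}4a^2.\qquad∎$$

Under condition (i), $h\le2R/\tau\le5/2$ on every ray with $\eta_->0$. Lemma C.1 then proves the theorem.

From now on we assume (ii) and $R>5\tau/4$. Then $p\ge105$, and
$$\frac{p-3}{2R^2}\ge\frac{p-3}{3p}>0.32.\tag{18}$$

### C.2 A lower bound for the gain

Call a ray *critical* if $\eta_->0$ and $h>12/5$. Put $\Gamma^*=Q_+$ on critical rays, and $\Gamma^*=\Gamma$ on the other rays of $\Sigma'$. Then $\Gamma^*>0$, and $G=\int_{\Sigma'}\Gamma^*dy$ is finite by (4). Moreover,
$$\int_{\Sigma'}\Gamma\,dy\ge G-\int_{\rm critical}Q_-\,dy.\tag{19}$$

**Lemma C.2** *If $w\ge1$ and $L\ge\max(\eta,\tau)$, then*
$$J_2(\eta_+)/w\le850(L+2)^2\,\Gamma^*.$$

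**Proof.** Put $c_+=c(l_+)$ and $a=\min(wg_+,1)$. If $wg_+<1$, then $\max(l_+,\tau)\le L+w+1\le w(L+2)$. Hence, in all cases,
$$a\ge\frac{\min(c_+,1)}{L+2}\ge\frac{\omega(\eta_+)}{L+2}.$$
By (12),
$$Q_+\ge\frac{0.6\,J_2(\eta_+)}{w(L+2)}.\tag{20}$$
This settles the critical rays and those with $\eta_-\le0$.

For the remaining rays, $\eta_->0$ and $h\le12/5$. If $c_+\ge1/4$, then $a^2\ge\omega(\eta_+)/\{4(L+2)^2\}$, and (14) gives the result.

Suppose finally that $c_+<1/4$. Then $g_\pm\le1/(4\Lambda)\le1/40$. It follows that
$$h\ge1.9w/\Lambda,\qquad wg_\pm\le h/7.6,\qquad\Lambda\le L.$$
Since $c$ and $cJ/l^2$ are nondecreasing, and $\Lambda/\max(l_+,\tau)\ge l_-/l_+$,
$$J(\eta_+)g_+\ge J(l_-)g_-\cdot\frac{\eta_+}{l_-}\cdot\frac{\eta_+}{l_+}.$$
Here $\eta_+/l_-\ge1+h\ge e^{h/2}$. Also $l_+/\eta_+\le e^{wg_+/2}$, because $\eta_+>2w\ge2/w$.

By (12) and (13), $Q_+\ge J(\eta_+)g_+e^{-wg_+/2}$ and $Q_-\le J(l_-)g_-e^{wg_-}$. Therefore
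$$Q_-/Q_+\le\exp(-h/2+wg_-+wg_+)\le e^{-h/5}.$$
Thus $\Gamma\ge(h/7)Q_+\ge1.9\,Q_+/(7L)$, and (20) completes the proof. ∎

For $t\ge0$ put $B_L(t)=V_L(\sqrt{R^2-t})$, with $B_L(t)=0$ if $t\ge R^2$.

**Lemma C.3** *For $L\ge\tau$ and $t\ge1$,*
$$B_L(t)\le16000\,(L+2)^2e^{-0.32t}\,G.$$

**Proof.** Theorem 2.1 and (18) give
$$B_L(t)\le e^{-0.32(t-1)}B_L(1).\tag{21}$$
A ray meets the shell $1\le R^2-\|x-\mu\|^2\le4$ only if $w\ge1$ and $\eta_+>0$. The intersection has length at most
$$2\Big(w-\sqrt{(w^2-4)_+}\Big)\le8/w,$$
and $J_2\le J_2(\eta_+)$ on it. By (21) and Lemma C.2,
$$(1-e^{-0.96})B_L(1)\le B_L(1)-B_L(4)\le6800\,(L+2)^2G.$$
Substitute this into (21), and use $6800\,e^{0.32}/(1-e^{-0.96})<16000$. ∎

### C.3 The loss on critical rays

**Lemma C.4** *On a critical ray, $w>6\tau/5$, $\eta<2w$, and*
$$Q_-\le e^{w^2/8}\int_{\eta+3w/8}^{\eta+2w/5}J_2(l)\,dl.$$

**Proof.** We have $2w-g_->2.4\max(l_-,\tau)$ and $g_-<l_-$. Hence $w>6\tau/5$, $\eta=l_--g_-+w<2w$, and $t:=w/g_->1.7$.

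Put $l_1=\eta+3w/8=l_-+11w/8-g_-$. By Lemma 2.2(c) and $c(l_-)\ge g_-l_-$,
$$\log\frac{J_2(l_1)}{J_2(l_-)}\ge g_-l_-\log\Big(1+\frac{11w/8-g_-}{l_-}\Big)\ge g_-^2\log\frac{11t}8.$$
The last step uses $l_->g_-$ and the fact that $l\log(1+k/l)$ increases in $l$ for $k>0$.

Also $\min(g_-,1/w)\le\min(c(l_-),1)/\tau\le3\omega(l_-)/\tau$. So (13) gives
$$Q_-\le\frac3\tau J_2(l_1)\exp\Big\{g_-^2\Big(t-\frac12-\log\frac{11t}8\Big)\Big\}.$$

The function $t^2/8-t+1/2+\log(11t/8)$ has derivative $(t-2)^2/(4t)\ge0$. Its value at $1.7$ is $\log2.3375-0.83875>0$. Hence the exponent above is at most $w^2/8$.

Finally, $J_2$ is increasing, the interval in the statement has length $w/40$, and $120/(\tau w)\le1$. ∎

We now sum the losses. Let $\Sigma_k$ be the set of critical rays with $k\le w^2<k+1$. It is empty for $k<144$. If it is nonempty, put $L=2\sqrt{k+1}$. Then $L\ge\tau$, $(L+2)^2\le5k$, and $\eta<L$ on $\Sigma_k$.

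The segment in Lemma C.4 lies in the ball $\|x-\mu\|^2\le R^2-0.84k$. By Lemmas C.4 and C.3,
$$\int_{\Sigma_k}Q_-\,dy\le e^{(k+1)/8}B_L(0.84k)\le80000\,e^{1/8}ke^{-0.1438k}G\le10^5\,ke^{-k/7}G.$$
Furthermore,
$$\sum_{k\ge144}ke^{-k/7}\le\int_{143}^\infty te^{-t/7}dt=1050\,e^{-143/7}<2\times10^{-6}.$$

The total loss on critical rays is therefore at most $G/5$. By (19), $\int_{\Sigma'}\Gamma\,dy\ge4G/5$. This proves (9), with strict inequality when $\Sigma'$ has positive measure. The last assertion of the theorem follows from Lemma 2.1(c). ∎
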